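\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\mc}{\mathcal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Convex Priors With Predicted Weights and Sharp Bayes Regret Guarantees for Inverse Imaging Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A successful family of reconstruction methods keeps a fixed bank of analysis filters and lets a neural network predict, from the measurements, a nonnegative weight for every filter response. The image is then found by minimizing a weighted $\ell_p^p$ objective. We determine how much accuracy this structure costs. For denoising, deblurring, super-resolution and demosaicking at noise level $\sigma$, one explicit bank of $K$ filters with at most two taps brings the convex model ($p=1$) within $O(\sigma^2K^{-2}\log(2+\min\{K,1/\sigma\}))$ of the minimum mean-squared error per pixel. This holds for every distribution of images in a fixed range of positive intensities, regardless of the image size and of the conditioning of the problem. We prove a matching lower bound, logarithm included, for all convolutional filters of bounded size, even if they are learned from the distribution and the potentials are non-convex. For arbitrary analysis operators of redundancy $K$, the optimal excess error is of order $\sigma^2K^{-2}$. In contrast, weighted Schatten priors that couple the color channels have a worst-case excess error of order at least $\sigma^2$, however many filters they use. The proofs connect weight prediction with hyperplane arrangements and with optimal matching in the plane.
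\end{abstract}

\begin{IEEEkeywords}
Adaptive Regularization, IRLS, Image Reconstruction, Bayes Risk, Minimax Rates, Optimal Matching
\end{IEEEkeywords}

\section{Introduction}
An image can be recovered from degraded measurements by minimizing an explicit objective or by applying a trained network. The first approach comes with a solver whose convergence can be analyzed, while the second tends to be more accurate. Much of the work on learned regularizers, from Fields of Experts~\cite{Roth} to the models compared in~\cite{Hertrich}, tries to close this gap. Behind it lies the question of how much accuracy is lost by requiring the reconstruction to be the minimizer of a simple, preferably convex, objective.

One effective design keeps a shallow analysis prior and makes its weights depend on the data. It appears in Gaussian conditional random fields~\cite{Tappen}, in learned parameter maps for total variation~\cite{Kofler}, in data-dependent ridge regularizers~\cite{Neumayer} and in attentive least squares~\cite{Pourya}. Koshelev and Lefkimmiatis~\cite{KL,LK} combine a weight prediction network with weighted $\ell_p^p$ and Schatten $\mc S_p^p$ priors, which they minimize by Iteratively Reweighted Least Squares (IRLS). The comparison of eight priors in~\cite{KL} has an unexpected outcome. On average the best model is the convex $\ell_1$ prior with predicted weights. It competes with much larger networks, and it is ahead of both its non-convex and its low-rank counterparts.

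Existing theory does not say how accurate such a model can be. The results of~\cite{KL,Kofler,Neumayer} concern convergence, well-posedness and stability. The Bayes estimator is known to solve a penalized least-squares problem~\cite{Gribonval}, but the penalty is in general non-convex and has no filter structure. Convex penalties that do not depend on the data can fall strictly short of the Bayes error~\cite{Celentano}, so universality among convex regularizers~\cite{Unser} does not settle the matter. Nor does the universality of the network that predicts the weights. Nonnegative weights can only shrink filter responses, and most images cannot be produced by any choice of them. We know of no earlier bound on the distance to the Bayes error for this class of methods.

Here we find the exact order of this distance, which we call the regret. \textbf{(1)} We construct a bank of $K$ filters with at most two taps for which the convex model has regret $O(\sigma^2K^{-2}\log(2+\min\{K,1/\sigma\}))$. The same bank serves all image distributions and all the reconstruction tasks of~\cite{KL}. No sparsity, smoothness or stationarity is assumed. \textbf{(2)} We show that neither learning the filters nor using non-convex potentials improves this order. \textbf{(3)} We show that filters of unbounded support remove the logarithm and nothing more. \textbf{(4)} We prove that the regret of the weighted low-rank prior does not vanish as filters are added.

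Several ideas that we use have earlier sources. Sets of weighted least-squares estimates were described by Chamberlain and Leamer~\cite{Chamberlain}, Gilstein and Leamer~\cite{Gilstein}, and Ben-Tal and Teboulle~\cite{BenTal}, and our Lemma~\ref{lem:reach} is a version of these descriptions. Counting the cells of a hyperplane arrangement gives the inverse-square law of oversampled quantization~\cite{Thao}. In our problem the weights are continuous and the error is smaller by the factor $\sigma^2$, so the count has to be combined with a width estimate. The logarithm comes from the matching theorem of Ajtai, Koml\'os and Tusn\'ady~\cite{AKT}, and the use of a negative Sobolev norm to bound it from above follows~\cite{AST}.

\section{Problem Formulation and Reachable Images}
Images have $n\times n$ pixels and $c$ channels, hence $N=cn^2$ entries. Products of images are entrywise. A \emph{source} is any probability distribution on $[1,2]^N$. We draw $\bm x$ from the source and observe
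\begin{equation}
\bm y=\bm A\bm x+\sigma\bm\xi\in\R^M,\qquad 0<\sigma\le1,
\end{equation}
where $\bm\xi$ is an independent standard Gaussian vector. Images in $[0,1]^N$ are brought to this form by adding $\bm A\bm1$ to $\bm y$. By rescaling, our lower bounds also hold on $[0,1]^N$ without an offset when $\sigma\le1/2$.

We assume throughout that, for some integer $h\ge1$:
\begin{itemize}
\item The entries of $\bm A$ are nonnegative, its rows sum to one, and its columns sum to at most one.
\item Each row is supported in an $h\times h$ window of one channel.
\item Every $2h\times2h$ window of every channel contains the support of a row.
\end{itemize}
This covers denoising and Bayer demosaicking with $h=1$. It also covers valid convolution with a nonnegative normalized kernel of side at most $h$, followed by decimation by a factor of at most $h$. It implies that $\|\bm A\|\le1$ and that at most $|S|$ rows are supported in any set $S$ of entries. In particular $M\le N$. No lower bound on the singular values of $\bm A$ is assumed.

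Let $\bm m=\E[\bm x\mid\bm y]\in[1,2]^N$ be the Bayes estimator. The \emph{regret} of an estimator $\hat{\bm x}=\hat{\bm x}(\bm y)$ is
\begin{equation}
\mc E=\frac{\E\|\hat{\bm x}-\bm x\|^2-\E\|\bm m-\bm x\|^2}{N}=\frac{\E\|\hat{\bm x}-\bm m\|^2}{N}.
\end{equation}
It bounds the advantage that any other method, deep networks included, can have over $\hat{\bm x}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the constants $C,a_0,a_1,\dots$ depend only on $c$, $h$ and, where it appears, the filter size $s$.

\subsection{Sparse and Low-Rank Priors With Predicted Weights}
Let $\bm G$ be an analysis operator with rows $\bm g_i^\T$. The sparse model of~\cite{KL} minimizes
\begin{equation}\label{eq:J}
\mc J(\bm z)=\frac{\|\bm y-\bm A\bm z\|^2}{2\sigma^2}+\sum_iw_i\big((\bm g_i^\T\bm z)^2+\gamma\big)^{p/2},
\end{equation}
where $0<p\le1$ and $\gamma>0$. A \emph{predictor} is a measurable map $\bm y\mapsto\bm w(\bm y)\ge0$. We call $\bm G$ a \emph{bank of $K$ filters of size $s$} if its rows are the translates that fit in the image of at most $K$ filters, each supported in a $c\times s\times s$ window.

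A \emph{convex estimator} for $\bm G$ is the minimizer of~\eqref{eq:J} with $p=1$, for a predictor that makes $\mc J$ strictly convex and coercive for every $\bm y$. The IRLS iteration of~\cite{KL} converges to it from any initial point, because the iterates stay in a compact sublevel set and all their limit points are stationary~\cite{Razaviyayn}. Our upper bounds use convex estimators and hold for every fixed $\gamma>0$.

For the low-rank model, let $\bm P_i(\bm z)\in\R^{c\times s^2}$ hold the $i$-th window of $\bm z$, with one row per channel. The same $q$ filters $\bm F\in\R^{s^2\times q}$ act on every channel and give $\bm Z_i(\bm z)=\bm P_i(\bm z)\bm F$. The potential in~\eqref{eq:J} is applied to the singular values of each $\bm Z_i$, with predicted weights. By the form of the weight matrices in~\cite[Lemma~2]{KL}, every fixed point $\bm z$ of IRLS satisfies
\begin{equation}\label{eq:lr}
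\ip{\bm y-\bm A\bm z}{\bm A\bm v}=\sum_i\tr\big(\bm W_i\bm Z_i(\bm v)\bm Z_i(\bm z)^\T\big)\quad\forall\bm v,
\end{equation}
for some $\bm W_i\succeq0$ that commute with $\bm Z_i(\bm z)\bm Z_i(\bm z)^\T$. A \emph{low-rank estimator} for $\bm F$ is any estimator whose output always satisfies an equation of this form.

\subsection{The Images That the Weights Can Produce}
Define the \emph{cell} of an image $\bm z$ and the \emph{reachable set} of $\bm y$ by
\begin{align}
\mc C(\bm z)&=\{\bm v:\ \bm g_i^\T\bm v\in[0,\infty)\cdot\bm g_i^\T\bm z\ \ \forall i\},\\
\mc S(\bm y)&=\{\bm z:\ \ip{\bm y-\bm A\bm z}{\bm A\bm v}\ge0\ \ \forall\bm v\in\mc C(\bm z)\}.\label{eq:S}
\end{align}
The cell is the closure of the set of images whose filter responses have the same signs as those of $\bm z$. By Farkas' lemma, $\bm z\in\mc S(\bm y)$ if and only if there is a vector $\bm u$ with
\begin{equation}\label{eq:farkas}
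\bm A^\T(\bm y-\bm A\bm z)=\bm G^\T\bm u,\qquad u_i\,\bm g_i^\T\bm z\ge0\quad\forall i.
\end{equation}
Two lemmas reduce our question to the geometry of cells. All proofs are given in the Appendix.

\begin{lemma}\label{lem:reach}
Every stationary point of~\eqref{eq:J} lies in $\mc S(\bm y)$, whatever $p$, $\gamma$ and $\bm w\ge0$ are. Conversely, if the inequality in~\eqref{eq:S} is strict for all nonzero $\bm v\in\mc C(\bm z)$, then $\bm z$ is a limit of minimizers of strictly convex and coercive objectives~\eqref{eq:J} with $p=1$ and $\bm w>0$.
\end{lemma}

\begin{lemma}\label{lem:bayes}
Let $\bm r=\bm y-\bm A\bm m$ and $\bm d=\bm x-\bm m$. Then $\E r_i^2+\E(\bm A\bm d)_i^2=\sigma^2$ for all $i$. Almost surely, for all $\bm\psi\in\R^N$,
\begin{multline}\label{eq:bayes}
\ip{\bm r}{\bm A(\bm m\bm\psi)}\\=\E\big[\sigma\ip{\bm\xi}{\bm A(\bm x\bm\psi)}+\ip{\bm A\bm d}{\bm A(\bm d\bm\psi)}\,\big|\,\bm y\big].
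\end{multline}
\end{lemma}

An \emph{adaptive estimator} for $\bm G$ is any estimator with $\hat{\bm x}(\bm y)\in\mc S(\bm y)$ for all $\bm y$. Our lower bounds for sparse priors apply to this whole class. By~\eqref{eq:farkas}, it also contains weighted anisotropic total variation without smoothing, and every method whose output solves $(\bm A^\T\bm A+\bm G^\T\bm W\bm G)\hat{\bm x}=\bm A^\T\bm y$ for a diagonal $\bm W\succeq0$, however $\bm W$ is computed.

\section{Sharp Bounds on the Regret}
\subsection{Convolutional Filters}
For an integer $\kappa\ge1$ put $\theta=(\log2)/\kappa$. The \emph{ratio bank} consists of the $c(4\kappa+3)$ filters
\begin{equation}\label{eq:ratio}
\bm v\mapsto v_j\quad\text{and}\quad\bm v\mapsto v_j-e^{k\theta}v_{j'},\quad k=-\kappa,\dots,\kappa,
\end{equation}
where $j'$ is the right or the lower neighbor of $j$ in the same channel. The filters with $k=0$ are those of total variation. Our main result is that the ratio bank is optimal up to a constant factor.

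\begin{theorem}\label{thm:local}
Let $K\ge7c$, $s\ge2$ and
\[
\Lambda=\log\big(2+\min\{K,1/\sigma\}\big).
\]
\begin{enumerate}
\item Let $\bm G$ be the largest ratio bank with at most $K$ filters, and let $n\ge2hK$. For every source there is a convex estimator for $\bm G$ with
\begin{equation}
\mc E\lesssim\sigma^2\Lambda/K^2.
\end{equation}
\item If $n\ge n_0(K,c,h,s)$, there is a source on which every adaptive estimator, for every bank of $K$ filters of size $s$, has
\begin{equation}
\mc E\gtrsim\sigma^2\Lambda/K^2.
\end{equation}
\end{enumerate}
\end{theorem}

In the first item the filters are chosen before the source, and in the second they are chosen after it. Learning the filters therefore does not change the worst-case order.

The rate has a simple origin. The signs of the responses~\eqref{eq:ratio} fix the ratios of neighboring pixels up to a factor $e^{\theta}$. Every image in the cell of $\bm m$ thus has the form $\bm m\bm\psi$ with a slowly varying gain $\bm\psi\ge0$. For such gains the second term in~\eqref{eq:bayes} is almost nonnegative, whatever the source is. What keeps $\bm m$ out of the reachable set is the correlation of white noise with a function of slope $O(1/K)$. In the plane this correlation is of order $\sqrt{\log K}/K$ per pixel, and it is compensated by dimming $\bm m$ slightly. When the noise is strong, it pays to round $\bm m$ along a sparse grid of lines. This forces $\bm\psi$ to be constant on the grid and replaces $\log K$ by $\log(2+1/\sigma)$. The lower bound holds because no bank of local linear filters can detect all slowly varying gains.

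\subsection{Arbitrary Analysis Operators}
If locality is dropped, the weights can be written explicitly. Let $\bar v$ be the mean of all entries of $\bm v$. For $\kappa\ge4$, consider the $(3\kappa+1)N$ rows
\begin{equation}\label{eq:global}
\bm g_{jk}^\T\bm v=v_j-(k/\kappa)\,\bar v,\qquad k=0,\dots,3\kappa.
\end{equation}

\begin{proposition}\label{prop:explicit}
Let $\bm z$ be a positive multiple of an image in $[1,2]^N$ and let $\bm b=\bm A^\T(\bm y-\bm A\bm z)$. If
\begin{equation}\label{eq:scalar}
\ip{\bm b}{\bm z}>\bar z\,\|\bm b\|_1/\kappa,
\end{equation}
then $\bm z$ is the minimizer of a strictly convex and coercive objective~\eqref{eq:J} with $p=1$ and the rows~\eqref{eq:global}. At most $2N$ weights are nonzero, and they are obtained from $\bm z$ and $\bm b$ in $O(N)$ operations.
\end{proposition}

The condition $\ip{\bm b}{\bm z}\ge0$ is necessary for every analysis operator, since $\bm z\in\mc C(\bm z)$. As $\kappa$ grows, this one inequality is all that remains of the variational structure.

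\begin{theorem}\label{thm:global}
Let $K\ge13$ be an integer and $n\ge CK$.
\begin{enumerate}
\item For the rows~\eqref{eq:global} with $\kappa=\lfloor(K-1)/3\rfloor$ and every source, there is a convex estimator with $\mc E\lesssim\sigma^2/K^2$.
\item There is a source on which every adaptive estimator, for every matrix $\bm G$ with at most $KN$ rows, has $\mc E\gtrsim\sigma^2/K^2$.
\end{enumerate}
\end{theorem}

\subsection{Low-Rank Priors}
A new filter gives the sparse model one more weight per pixel. It gives the low-rank model none, and the next result shows that this limitation cannot be overcome by a good choice of filters.

\begin{theorem}\label{thm:lr}
Let $c\le s^2$ and $n\ge n_0(c,h,s)$. There is a source on which every low-rank estimator, for every $q$ and every $\bm F\in\R^{s^2\times q}$, has $\mc E\gtrsim\sigma^2$.
\end{theorem}

\section{Relation to the Reported Experiments}
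We ran no experiments, and worst-case bounds do not predict the ranking on a particular benchmark. The results are nevertheless consistent with the findings of~\cite{KL}.

\textbf{Convexity.} On the first deblurring benchmark of~\cite[Table~I]{KL}, predicted weights raise the $\ell_1$ model from 33.76~dB to 34.56~dB. The non-convex model with predicted weights reaches 34.39~dB, and the best competing network reaches 34.36~dB. In our analysis the reachable set does not depend on $p$, and $p=1$ already attains the optimal order.

\textbf{Sparse versus low-rank priors.} The two low-rank models with predicted weights reach 33.95~dB and 34.24~dB on the same benchmark. They also have fewer parameters than the sparse ones, so the experiment does not separate the effects of size and structure. Theorems~\ref{thm:local} and~\ref{thm:lr} show that there is a structural gap.

\textbf{What convexity certifies.} Let $\bm f\in[1,2]^N$ be any image and let $\varrho=\|\bm y-\bm A\bm f\|_1/M$ be its mean residual. By~\eqref{eq:tcond} below, $(1-t)\bm f$ satisfies~\eqref{eq:scalar} whenever $5\varrho<t<1$. Up to a small change of brightness, every image that fits the data is therefore the unique minimizer of a convex objective with the rows~\eqref{eq:global}. Protection against invented image content has to come from restrictions on the predictor or on the filters.

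\section{Conclusions}
A convex analysis prior with predicted weights can approach the Bayes error for every source, and we have found the optimal rate at which it does so. The rate is $\sigma^2K^{-2}$ for general operators, with an additional logarithm for local filters. Non-convex potentials do not improve it, and the low-rank prior does not attain it.

These results concern what the architecture can represent. Our predictors use the posterior mean, and we do not bound the size or the training cost of a network that implements them. The constants have not been optimized. The lower bounds rely on linear filters, nonnegative weights and a fixed intensity range. They do not extend to filters with biases, or to offsets so large that they act as biases. The optimal rate for zero-mean filters, and for predictors with a prescribed Lipschitz constant, remains open.

\appendix[Proofs]
\subsection{Proofs of Lemmas~\ref{lem:reach} and~\ref{lem:bayes}}
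A stationary point satisfies~\eqref{eq:farkas} with
\begin{equation}\label{eq:uw}
u_i=\sigma^2p\,w_i\big((\bm g_i^\T\bm z)^2+\gamma\big)^{p/2-1}\bm g_i^\T\bm z.
\end{equation}
For the converse, note that $\ker\bm G$ is a subspace contained in $\mc C(\bm z)$, so strictness makes $\bm G$ injective. By compactness, $\bm A^\T(\bm y-\bm A\bm z)-\varepsilon\bm G^\T\bm G\bm z$ is still nonnegative on $\mc C(\bm z)$ for small $\varepsilon>0$. Hence~\eqref{eq:farkas} has a solution with $u_i\bm g_i^\T\bm z>0$ outside $I=\{i:\bm g_i^\T\bm z=0\}$. Take $p=1$, define $w_i>0$ by~\eqref{eq:uw} for $i\notin I$, and put $w_i=\lambda$ for $i\in I$.

The resulting objective is strictly convex and coercive. Up to a constant it equals $\mc J_0+\lambda\mc P$, where $\mc J_0\ge0$, and $\mc P\ge0$ vanishes exactly on $V=\{\bm v:\bm g_i^\T\bm v=0\ \forall i\in I\}$. By~\eqref{eq:farkas}, $\bm z$ is the unique minimizer of $\mc J_0$ on $V$. The minimizer $\bm z_\lambda$ of the full objective satisfies $\mc J_0(\bm z_\lambda)+\lambda\mc P(\bm z_\lambda)\le\mc J_0(\bm z)$. As $\lambda\to\infty$ it stays bounded, and each of its limit points minimizes $\mc J_0$ on $V$. Thus $\bm z_\lambda\to\bm z$, which proves Lemma~\ref{lem:reach}.

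The minimizer is continuous in $\bm y$ and $\bm w>0$. So if a measurable map $\bm z(\bm y)$ satisfies the strict inequality, some convex estimator approximates it uniformly to any prescribed tolerance. It suffices to enumerate the positive rational weight vectors and to select the first one that meets the tolerance. We use this without further mention.

For Lemma~\ref{lem:bayes}, write $\sigma\bm\xi=\bm r-\bm A\bm d$ and $\bm x=\bm m+\bm d$. Both $\bm r$ and $\bm m$ are functions of $\bm y$, and $\E[\bm d\mid\bm y]=0$. Expanding $\E(\sigma\xi_i)^2$ and $\E[\sigma\ip{\bm\xi}{\bm A(\bm x\bm\psi)}\mid\bm y]$ gives the two identities, because the terms linear in $\bm d$ vanish. \qed

\subsection{Two Estimates on the Pixel Grid}
For a function $\phi$ on a rectangle $B$ of pixels, let $D(\phi)$ be the sum of $(\phi_j-\phi_{j'})^2$ over neighboring pairs in $B$. We call $\phi$ \emph{1-Lipschitz} if $|\phi_j-\phi_{j'}|\le1$ for all neighbors.

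\begin{lemma}\label{lem:green}
Let $B$ have aspect ratio at most two, and let every pixel of $B$ be within distance $\ell$ of a set $W\subset B$. If $\bm\zeta$ is a random vector with $\E\bm\zeta\bm\zeta^\T\preceq\bm I$, then
\[
\E\sup_{\phi|_W=0,\ D(\phi)\le1}\ip{\bm\zeta}{\phi}^2\lesssim|B|\log(2+\ell).
\]
\end{lemma}
\begin{proof}
Let $\bm\Delta$ be the matrix of $D$ on the functions that vanish on $W$, and restrict $\bm\zeta$ to $B\setminus W$. The left side equals $\E\bm\zeta^\T\bm\Delta^{-1}\bm\zeta\le\tr\bm\Delta^{-1}$. The entry $(\bm\Delta^{-1})_{jj}$ is the effective resistance between $j$ and $W$. The resistance between opposite corners of a $k\times k$ grid is $O(\log k)$~\cite[Ch.~9]{Levin}. Inside $B$, the pixel $j$ is joined to $W$ by a bounded number of edges and of diagonals of squares of side at most $\ell+1$. Monotonicity and the triangle inequality for resistance give $(\bm\Delta^{-1})_{jj}\lesssim\log(2+\ell)$.
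\end{proof}

\begin{lemma}\label{lem:akt}
Let $k\ge2$, and let $\mc F$ be the set of 1-Lipschitz functions on $\{1,\dots,k\}^2$ that vanish at $(1,1)$. For independent standard Gaussian $\xi_u$,
\[
\E\max_{f\in\mc F}\sum_u\xi_uf(u)\gtrsim k^2\sqrt{\log k}.
\]
\end{lemma}
\begin{proof}
By Jensen's inequality it suffices to bound the same expectation with random signs in place of the $\xi_u$. Call it $\Gamma$. Since $\Gamma\ge1$, we may assume that $k$ is large.

The theorem of~\cite{AKT} states that the shortest perfect matching between two independent samples of $k^2$ uniform points in $[0,k]^2$ has expected length $\gtrsim k^2\sqrt{\log k}$. Apply Kantorovich duality and symmetrization, and round the points up to the grid at a cost of $O(k^2)$. This gives
\[
\E\max_{f\in\mc F}\sum_{i\le k^2}\epsilon_if(U_i)\gtrsim k^2\sqrt{\log k}
\]
for independent signs $\epsilon_i$ and independent uniform grid points $U_i$. Let $\zeta^\nu_u$ be the sign of the $\nu$-th point that falls on $u$, or zero if there is none. The sum equals $\sum_\nu\ip{\bm\zeta^\nu}{f}$, and $\E\bm\zeta^\nu(\bm\zeta^\nu)^\T\preceq\bm I/\nu!$.

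The expected maximum of the $\nu$-th term is at most $\Gamma$ by Jensen's inequality. It is also at most $C(\nu!)^{-1/2}k^2\sqrt{\log k}$ by Lemma~\ref{lem:green}, because $D(f)\le2k^2$. For a large constant $\nu_0$, the terms with $\nu>\nu_0$ therefore account for at most half of the lower bound. Hence $\nu_0\Gamma\gtrsim k^2\sqrt{\log k}$.
\end{proof}

\subsection{The Upper Bound of Theorem~\ref{thm:local}}
Here $\theta\asymp1/K$. Partition each channel into rectangular blocks $B$ with sides between $2hK$ and $4hK$.

\emph{Rounding.} Put $\ell=\lceil\sigma^{-2}\rceil$. If $\ell\le K$, let $W_B$ be the union of every $\ell$-th row and column of $B$, starting from the first. This set is connected. Obtain $\tilde{\bm m}$ from $\bm m$ by rounding the entries in all the $W_B$ down to $e^{\theta\mathbb Z}$. If $\ell>K$, let $W_B$ be a single pixel and put $\tilde{\bm m}=\bm m$. In both cases $\tilde{\bm m}\in[1,2]^N$ and
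\begin{equation}\label{eq:round}
0\le\bm m-\tilde{\bm m}\le2\theta,\qquad\|\bm m-\tilde{\bm m}\|^2\lesssim N\sigma^2/K^2.
\end{equation}
In both cases the logarithm in Lemma~\ref{lem:green}, applied to $B$ and $W_B$, is $\lesssim\Lambda$.

\emph{The correlation with slowly varying gains.} Let $\Psi_B$ consist of the $\bm\psi\ge0$ that vanish outside $B$, equal one on $W_B$, and satisfy $\psi_j\le e^\theta\psi_{j'}$ for all neighbors $j,j'$ in $B$. The diameter of $B$ is $O(1/\theta)$. So on $B$ we have $a_0\le\psi_j\le1/a_0$ and $|\psi_j-\psi_{j'}|\lesssim1/K$, and hence $D(\bm\psi)\lesssim1$. Define
\[
\Xi_B=\sup_{\bm\psi\in\Psi_B}\big[-\ip{\bm r}{\bm A(\tilde{\bm m}\bm\psi)}\big]_+,
\]
which is a function of $\bm y$. We claim that
\begin{equation}\label{eq:Xi}
\E\,\Xi_B^2\lesssim\sigma^2K^2\Lambda.
\end{equation}
By~\eqref{eq:bayes} and the conditional Jensen inequality, it suffices to bound the second moments of the positive parts of the suprema over $\Psi_B$ of
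\begin{gather*}
-\sigma\ip{\bm\xi}{\bm A(\bm x\bm\psi)},\qquad-\ip{\bm A\bm d}{\bm A(\bm d\bm\psi)},\\
\ip{\bm r}{\bm A((\bm m-\tilde{\bm m})\bm\psi)}.
\end{gather*}

For the first, the vector $\bm\zeta=\bm x\,(\bm A^\T\bm\xi)$ satisfies $\E\bm\zeta\bm\zeta^\T\preceq4\bm I$. Write $\bm\psi=\bm1_B+(\bm\psi-\bm1_B)$ and apply Lemma~\ref{lem:green} to the second part. This gives the bound $C\sigma^2|B|\Lambda$.

For the second, recall that $|d_j|\le1$. If row $i$ of $\bm A$ is supported in $B$ and $j$ is in its support, then $(\bm A(\bm d\bm\psi))_i=\psi_j(\bm A\bm d)_i+O(1/K)$. Since $\psi_j\ge0$, this row contributes at most $C|(\bm A\bm d)_i|/K$. There are $O(K^2)$ such rows. There are $O(K)$ rows that cross the boundary of $B$, and each contributes at most $C|(\bm A\bm d)_i|$. These bounds do not involve $\bm\psi$. By Lemma~\ref{lem:bayes} and Minkowski's inequality, their sum has second moment $O(\sigma^2K^2)$.

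For the third, $O(K^2)$ rows meet $B$, and each contributes at most $C|r_i|/K$ by~\eqref{eq:round}. The second moment is again $O(\sigma^2K^2)$. This proves~\eqref{eq:Xi}.

\emph{The reachable image.} Define $\bm z$ on each block by
\[
\bm z=(1-t_B)\tilde{\bm m},\qquad t_B=\min\Big\{1,\frac{\Xi_B+\sigma}{a_0K^2}\Big\}.
\]
By~\eqref{eq:round} and~\eqref{eq:Xi}, $\E\|\bm z-\bm m\|^2\lesssim N\sigma^2\Lambda/K^2$. It remains to check the strict inequality of Lemma~\ref{lem:reach}.

Let $\bm v\in\mc C(\bm z)$. The one-tap filters give $\bm v\ge0$, and $\bm v=0$ on the blocks with $t_B=1$. In any other block, the ratio $z_j/z_{j'}=\tilde m_j/\tilde m_{j'}$ of two neighbors lies in $[1/2,2]$. If it equals some $e^{k\theta}$, as it does along $W_B$, then $v_j=e^{k\theta}v_{j'}$. If it lies strictly between $e^{k\theta}$ and $e^{(k+1)\theta}$, then $e^{k\theta}v_{j'}\le v_j\le e^{(k+1)\theta}v_{j'}$. Consequently $\bm v$ is a nonnegative combination of images $\tilde{\bm m}\bm\psi$ with $\bm\psi\in\Psi_B$ and $t_B<1$.

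Fix such an image. We have $\bm m-\bm z\ge t_B\bm1_B$ entrywise, the matrix $\bm A$ is nonnegative, and at least $K^2$ of its rows are supported in $B$. Since $\bm y-\bm A\bm z=\bm r+\bm A(\bm m-\bm z)$, we obtain
\[
\ip{\bm y-\bm A\bm z}{\bm A(\tilde{\bm m}\bm\psi)}\ge-\Xi_B+t_Ba_0K^2=\sigma>0.
\]
Lemma~\ref{lem:reach} completes the proof. \qed

\subsection{The Lower Bounds of Theorems~\ref{thm:local} and~\ref{thm:lr}}
Fix a bank of size $s$ or a low-rank prior. An \emph{output} for $\bm y$ is a point of $\mc S(\bm y)$ in the first case and a solution of an equation~\eqref{eq:lr} in the second. Windows now include all channels. Call a pair $(\bm z,\bm v)$ \emph{$\tau$-compatible} with $\bm x$ if on each $s\times s$ window one of the following holds:
\begin{itemize}
\item $\bm v=\bm z$;
\item both $\bm z$ and some positive multiple of $\bm v$ are within $\tau$ of $\bm x$ entrywise.
\end{itemize}
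We say that $\bm x$ has \emph{margin} $\tau$ if $\ip{\bm y-\bm A\bm z}{\bm A\bm v}\ge0$ for every $\bm y$, every output $\bm z$ for $\bm y$, and every $\bm v$ such that $(\bm z,\bm v)$ is $\tau$-compatible with $\bm x$.

\begin{lemma}\label{lem:margin}
Let a fixed $\bm x\in[1,2]^N$ have margin $\tau\le1/2$, and let $n\ge C\tau^{-1/2}$. If $\bm z$ is a measurable choice of output for $\bm y=\bm A\bm x+\sigma\bm\xi$, then
\[
\E\|\bm z-\bm x\|^2\gtrsim N\sigma^2\tau^2\log\big(2+\min\{1/\tau,1/\sigma\}\big).
\]
\end{lemma}
\begin{proof}
Put $k=1+\lceil\min\{1/\tau,1/\sigma\}^{1/2}\rceil$ and $L=(2h+2s+4)k$. Then $\tau L\lesssim1$ and $\sigma^2L^2\log L\lesssim1$, and $\log L$ has the order of the logarithm in the statement. Take $\lfloor n/L\rfloor^2$ disjoint $L\times L$ blocks of pixels. For each block $B$ let
\[
Y_B=\max_\phi\,-\ip{\bm\xi}{\bm A(\bm x\phi)},
\]
and let $\phi_B$ attain the maximum. Here $\phi$ ranges over the 1-Lipschitz functions that vanish outside $B$ and on its $s$ outermost layers, and it acts equally on all channels. Lemma~\ref{lem:green} gives $\E Y_B^2\lesssim L^4\log L$.

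We also have $\E Y_B\gtrsim L^2\sqrt{\log L}$. To see this, divide the central square of side $2hk$ into a $k\times k$ array of windows of side $2h$. Choose a row $i(u)$ of $\bm A$ supported in window $u$. Let $f\in\mc F$ maximize $-\sum_u\xi_{i(u)}(\bm A\bm x)_{i(u)}f(u)$, and put $\phi=f(u)$ on window $u$. Since $|f|\le2k$, this $\phi$ extends to a function allowed in the definition of $Y_B$. The other noise coordinates are independent of $\phi$ and contribute zero on average. As $(\bm A\bm x)_i\ge1$, the Sudakov--Fernique inequality~\cite{Vershynin} and Lemma~\ref{lem:akt} give the claim.

Let $\bm e=\bm z-\bm x$ and $\varepsilon^2=\E\|\bm e\|^2/N$. We may assume that $\varepsilon^2\le\delta\sigma^2\tau^2\log L\le1$ for a small constant $\delta$, since otherwise there is nothing to prove. Call a block \emph{good} if $|\bm e|\le\tau/4$ on it. The expected number of other blocks is at most $16N\varepsilon^2/\tau^2$, which is a fraction $O(\delta)$ of all blocks. For small $\delta$, the two moment bounds and the Cauchy--Schwarz inequality give
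\begin{equation}\label{eq:good}
\E\sum_{B\text{ good}}Y_B\gtrsim N\sqrt{\log L}.
\end{equation}

Fix a constant $\eta\le1/(32s)$ with $\eta\tau L\le1/2$, and put
\[
\phi=\eta\tau\sum_{B\text{ good}}\phi_B,\qquad\bm v=\bm z(1+\phi).
\]
Then $|\phi|\le1/2$. A window on which $\bm v\ne\bm z$ lies in a good block, so $|\bm z|\le3$ there. The ratio of any two values of $1+\phi$ on this window is within $\tau/8$ of one. A positive multiple of $\bm v$ is therefore within $\tau/4+3\tau/8$ of $\bm x$ on the window. So $(\bm z,\bm v)$ is $\tau$-compatible with $\bm x$, and
\[
0\le\ip{\sigma\bm\xi-\bm A\bm e}{\bm A((\bm x+\bm e)(1+\phi))}.
\]
Expanding this inequality gives
\begin{multline*}
\sigma\eta\tau\sum_{B\text{ good}}Y_B\le\sigma\ip{\bm\xi}{\bm A\bm x}\\+\tfrac32\|\bm e\|\big(\sigma\|\bm\xi\|+\|\bm x\|+\|\bm e\|\big).
\end{multline*}
The right side has expectation at most $6N\varepsilon$. Together with~\eqref{eq:good}, this yields $\varepsilon\gtrsim\sigma\tau\sqrt{\log L}$.
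\end{proof}

Next we find images with a margin. Draw a pattern uniformly from $[1,3/2]^{c\times s\times s}$ and repeat it periodically to obtain $\bm x$. We show that $\bm x$ has margin $2\tau$ with probability at least $1/2$, where $\tau\asymp1/K$ for a bank of $K$ filters and $\tau\asymp1$ for a low-rank prior. In each case $\tau$ does not depend on the filters.

\emph{Sparse priors.} Discard zero rows. Conditioning on all entries of the pattern except the one that meets the largest coefficient of $\bm g_i$, we find
\[
\Pr\big(|\bm g_i^\T\bm x|\le2\tau\|\bm g_i\|_1\big)\le8\tau\|\bm g_i\|_1/\|\bm g_i\|_\infty\le8cs^2\tau.
\]
By periodicity there are at most $Ks^2$ distinct events of this kind. For $\tau=1/(16cs^4K)$, none occurs with probability at least $1/2$. In that case every $2\tau$-compatible pair satisfies $\bm v\in\mc C(\bm z)$, which gives the margin.

\emph{Low-rank priors.} Write $\bm Q=\bm F\bm F^\T=\bm O\bm D\bm O^\T$ with $\bm O$ orthogonal and $\bm D$ diagonal. Let $\bm O_J$ denote any $c$ columns of $\bm O$. Each matrix $\bm P_i(\bm x)\bm O_J$ is an orthogonal projection of a uniform point in a cube. Its support and its density are thus bounded uniformly in $\bm O$. By periodicity the number of these matrices is bounded. Hence, with probability at least $1/2$, they all have least singular value at least some constant $a_1\in(0,1]$.

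On this event take $\tau=a_1/(6s\sqrt c)$. Consider a window of a $2\tau$-compatible pair on which $\bm v\neq\bm z$. Put $\bm P=\bm P_i(\bm z)$, and let $\bm V$ be the positive multiple of $\bm P_i(\bm v)$ given by compatibility. Then
\[
\|\bm V-\bm P\|\le\tfrac23a_1,\qquad\chi:=\max_J\|(\bm P\bm O_J)^{-1}\|\le\tfrac{3}{2a_1}.
\]
A least-squares solution with positive diagonal weights is a convex combination of the solutions of the nonsingular square subsystems~\cite{BenTal}. Applied to the matrix $(\bm P\bm O)^\T$ with weights $\bm D\succ0$, this gives $\|\bm Q\bm P^\T(\bm P\bm Q\bm P^\T)^{-1}\|\le\chi$. So $\|\bm Q\bm P^\T\bm u\|\le\chi\|\bm P\bm Q\bm P^\T\bm u\|$ for all $\bm u$, and by continuity this holds for singular $\bm D$ too. If $\bm u$ is a unit eigenvector of $\bm P\bm Q\bm P^\T$ with eigenvalue $\lambda$, then
\[
\bm u^\T\bm V\bm Q\bm P^\T\bm u\ge\lambda-\|\bm V-\bm P\|\chi\lambda\ge0.
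\]
The matrices $\bm W_i\succeq0$ and $\bm P\bm Q\bm P^\T$ have a common eigenbasis, so the $i$-th term in~\eqref{eq:lr} is nonnegative. The same is true on windows where $\bm v=\bm z$. This gives the margin.

\emph{One source for all filters.} Divide the cube of patterns into $T$ equal subcubes of side at most $\tau/2$, where $T$ depends only on $\tau$, $c$ and $s$. For each subcube, take the periodic image of its lowest corner and add a constant from $[0,\tau/2]$. Since $\bm A\bm1=\bm1$, these constants can be chosen one after another so that the means of the $T$ noiseless measurement vectors are at least $\tau/(4T)$ apart. Let the source be uniform on these $T$ images.

For any filters, at least half of the subcubes contain a pattern with margin $2\tau$. The corresponding source images are within $\tau$ of these patterns, so they have margin $\tau$. By Lemma~\ref{lem:margin}, the mean-squared error per entry is
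\[
\gtrsim\sigma^2\tau^2\log\big(2+\min\{1/\tau,1/\sigma\}\big).
\]
On the other hand, by Chebyshev's inequality the mean of $\bm y$ identifies the image except with probability $64T^2\sigma^2/(M\tau^2)$. This number bounds the Bayes error per entry. Since $M\gtrsim N$, it is less than half of the previous bound for all $n\ge n_0$, uniformly in $\sigma$. Substituting the two values of $\tau$ proves the second item of Theorem~\ref{thm:local} and Theorem~\ref{thm:lr}. \qed

\subsection{Proposition~\ref{prop:explicit} and the Upper Bound of Theorem~\ref{thm:global}}
Let $k_j$ be the nearest integer strictly below $\kappa z_j/\bar z$ if $b_j\ge0$, and the nearest integer strictly above it if $b_j<0$. Then $1\le k_j\le3\kappa$. By~\eqref{eq:scalar},
\[
\beta:=\frac1N\sum_j\frac{b_jk_j}\kappa\ge\frac1N\Big(\frac{\ip{\bm b}{\bm z}}{\bar z}-\frac{\|\bm b\|_1}\kappa\Big)>0.
\]
We have $\bm b=\sum_jb_j\bm g_{jk_j}+\beta\sum_j\bm g_{j0}$. Each row in this sum has a nonzero response at $\bm z$, and its coefficient is zero or has the sign of that response. So~\eqref{eq:uw} with $p=1$ defines nonnegative weights for which $\bm z$ is stationary. The rows $\bm g_{j0}$ form the identity matrix and have positive weights, which makes the objective strictly convex and coercive. This proves Proposition~\ref{prop:explicit}.

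Let $\bm f\in[1,2]^N$ and $\bm r_f=\bm y-\bm A\bm f$. We have $\bar f\le2$, $\|\bm A^\T\bm u\|_1\le\|\bm u\|_1$ for all $\bm u$, and $M\le\|\bm A\bm f\|_1\le\|\bm A\bm f\|^2$. Since $\kappa\ge4$, the image $(1-t)\bm f$ with $0\le t<1$ satisfies~\eqref{eq:scalar} as soon as
\begin{equation}\label{eq:tcond}
tM/2>-\ip{\bm r_f}{\bm A\bm f}+2\|\bm r_f\|_1/\kappa.
\end{equation}
Take $\bm f=\bm m$ and
\[
t=\frac2M\Big(\big[-\ip{\bm r}{\bm A\bm m}\big]_++\frac{2\|\bm r\|_1}{\kappa}+\sigma\Big).
\]
If $t<1$ we produce $(1-t)\bm m$ by Proposition~\ref{prop:explicit}. Otherwise we approximate the zero image by Lemma~\ref{lem:reach}. The regret is at most $4\E t^2$, up to an arbitrarily small tolerance. Equation~\eqref{eq:bayes} with $\bm\psi=\bm1$ gives $-\ip{\bm r}{\bm A\bm m}\le\E[-\sigma\ip{\bm\xi}{\bm A\bm x}\mid\bm y]$, and the right side has second moment at most $4\sigma^2M$. With $\E r_i^2\le\sigma^2$ we get
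\[
(\E t^2)^{1/2}\le\frac{4\sigma}{\sqrt M}+\frac{4\sigma}\kappa+\frac{2\sigma}M\lesssim\frac\sigma K,
\]
which proves the first item of Theorem~\ref{thm:global}. \qed

\subsection{The Lower Bound of Theorem~\ref{thm:global}}
We use two facts from convex geometry. Ball's theorem~\cite{Ball} states that every affine section of codimension $k$ of a unit cube has volume at most $2^{k/2}$. Urysohn's inequality~\cite{AGM} implies that a bounded set $S\subset\R^k$ satisfies $\E\sup_{\bm v\in S}\ip{\bm\xi}{\bm v}\gtrsim k\operatorname{vol}(S)^{1/k}$ for a standard Gaussian $\bm\xi\in\R^k$.

Fix $\bm G$ with at most $KN$ rows, and let $\bm x$ be uniform on $[1,2]^N$. Put $\varepsilon=\delta\sigma/K$ and $\rho=\delta\sqrt N/K$ for a small constant $\delta\le1$. We first prove that
\begin{equation}\label{eq:far}
\Pr\big(\dist(\bm x,\mc S(\bm y))<\varepsilon\sqrt N\big)\le1/2.
\end{equation}

\emph{Few cells are near $\bm x$.} The number of cells that meet an open ball is at most $\sum_I2^{|I|}$, where $I$ ranges over the linearly independent sets of rows whose common kernel meets the ball. This follows by induction on the number of rows. A new hyperplane either leaves a sign class inside the ball intact or splits it into three, and the classes that split give distinct sign classes of the arrangement restricted to that hyperplane.

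Let $\nu_\beta(\bm x)$ be the number of cells at distance less than $\beta\sqrt N/K$ from $\bm x$. By Ball's theorem, $\bm x$ is this close to a given subspace of codimension $k$ with probability at most $(C\beta\sqrt{N/k}/K)^k$. There are at most $(eKN/k)^k$ sets of $k$ rows. Hence
\begin{align}
\E\nu_\beta&\le1+\sum_{k\ge1}\big(C\beta(N/k)^{3/2}\big)^k\nonumber\\
&\le\Big(\sum_{k\ge0}\frac{((C\beta)^{2/3}N)^k}{k!}\Big)^{3/2}=e^{C_1\beta^{2/3}N}.\label{eq:count}
\end{align}
In particular $\nu_\delta\le8e^{C_1\delta^{2/3}N}$, except with probability $1/8$.

\emph{The nearby cells are large.} Divide $[1,2]^N$ into $K^N$ cubes $Q$ of side $1/K$. Let $\mc C_\rho$ be the open $\rho$-neighborhood of a cell $\mc C$. If $\mc C_\rho$ meets $Q$, then $\mc C$ is counted by $\nu_2(\bm x)$ for all $\bm x\in Q$. By~\eqref{eq:count}, at most $K^Ne^{2C_1N}$ of the sets $\mc C_\rho\cap Q$ are nonempty. Those of volume less than $V_0=K^{-N}e^{-2C_1N}/8$ have total volume at most $1/8$. So, except with probability $1/8$, each set $S=\mc C_\rho\cap Q$ that contains $\bm x$ has volume at least $V_0$.

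\emph{Large cells correlate with the noise.} Fix $\bm x$ with both properties and not on the boundary of any $Q$. For each such $S$, define
\[
H_S(\bm\xi)=\sup_{\bm v\in S}\ip{\bm\xi}{\bm A(\bm x-\bm v)}.
\]
The matrix $\bm A$ has $k\gtrsim N$ rows with disjoint supports, each of norm at least $1/h$. By Ball's theorem, the orthogonal projection of $S$ onto their span has volume at least $V_0K^{N-k}2^{-k/2}\ge K^{-k}e^{-CN}$. The Sudakov--Fernique and Urysohn inequalities give $\E H_S\ge a_2N/K$, where $a_2$ does not depend on $\delta$.

The function $H_S$ is $\sqrt N/K$-Lipschitz. By Gaussian concentration~\cite{Vershynin}, it falls below $a_2N/(2K)$ with probability at most $e^{-a_2^2N/8}$. There are $\nu_\delta(\bm x)$ sets $S$. For small $\delta$ and large $N$, a union bound shows that, except with probability $1/8$,
\begin{equation}\label{eq:wide}
H_S\ge a_2N/(2K)\quad\text{for all of them.}
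\end{equation}

Except with a further probability of $1/8$, we have $\ip{\bm\xi}{\bm A\bm x}\le8\sqrt N$ and $\|\bm\xi\|\le4\sqrt N$. Outside these four exceptional events, suppose that $\bm z\in\mc S(\bm y)$ and $\|\bm z-\bm x\|<\varepsilon\sqrt N\le\rho$. Let $S$ be the set associated with $\mc C(\bm z)$. Each $\bm v\in S$ is within $\rho$ of some $\bm v'\in\mc C(\bm z)$ with $\|\bm v'\|\le3\sqrt N$. By~\eqref{eq:S},
\[
\sigma\ip{\bm\xi}{\bm A\bm v'}\ge\ip{\bm A(\bm z-\bm x)}{\bm A\bm v'}\ge-3\varepsilon N.
\]
Therefore $H_S\le8\sqrt N+7\delta N/K$. This contradicts~\eqref{eq:wide} when $\delta$ is small and $n\ge CK$, and~\eqref{eq:far} follows.

\emph{One source for all operators.} Let $E_{\bm G}$ be the set of pairs $(\bm x,\bm\xi)$ in the event~\eqref{eq:far}. By~\eqref{eq:farkas}, these sets are defined by a single existential formula over the reals with the entries of $\bm G$ as parameters. The formula has $N^{O(1)}$ variables and $N^{O(1)}$ polynomial conditions of bounded degree. Such a class has Vapnik--Chervonenkis (VC) dimension $N^{O(1)}$~\cite{Goldberg}.

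Draw $T$ independent pairs $(\bm x^a,\bm\xi^a)$. The expected uniform deviation of empirical frequencies over a class of VC dimension $V$ is $O(\sqrt{V/T})$~\cite{Vershynin}, which is at most $1/10$ for some $T=N^{O(1)}$. By~\eqref{eq:far}, Jensen's inequality in the noise and Markov's inequality, with probability at least $1/4$ the images satisfy
\[
\sup_{\bm G}\frac1T\sum_{a\le T}\Pr\nolimits_{\bm\xi}\big((\bm x^a,\bm\xi)\in E_{\bm G}\big)\le\frac45.
\]
Hoeffding's inequality, applied to the rows with disjoint supports, gives $\|\bm A(\bm x^a-\bm x^b)\|^2\gtrsim N$ for all $a\ne b$, except with probability $T^2e^{-a_3N}$. Fix images with both properties and let the source be uniform on them.

On this source every adaptive estimator, for every $\bm G$, has mean-squared error at least $\varepsilon^2/5$ per entry. Choosing the nearest of the vectors $\bm A\bm x^a$ shows that the Bayes error per entry is at most $Te^{-a_4N/\sigma^2}$. For large $N$ this is less than $\varepsilon^2/10$, because $\varepsilon^2\ge\delta^2\sigma^2/N$. The regret is thus at least $\delta^2\sigma^2/(10K^2)$. \qed

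\end{document}
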